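# Learning the Tail Index with a Gamma VAE: A Lower Bound and Two Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk that a heavy-tailed generative model assigns to unprecedented events is governed by its tail index. In the variational autoencoder (VAE) of Lafon, Naveau and Fablet, this index is the shape $\alpha$ of an inverse-gamma prior, and it is learned by maximizing the evidence lower bound (ELBO). We study how far this can be justified when $\alpha$ ranges over a compact interval. With networks of unlimited size, the maximized likelihood does not depend on $\alpha$. We prove that the ELBO does. If the shape of the gamma decoder is capped, then on generalized Pareto data with index $\gamma$ in that interval, every encoder and decoder lose at least $c(\alpha-\gamma)^2$ in expected ELBO. This order is sharp. It follows that a capped VAE trained on threshold excesses learns the index of a regularly varying density, whatever the size of its networks. Under a second-order condition, it attains the minimax rate up to logarithmic factors. Two counterexamples show that neither the threshold nor the cap can be dropped. Without the threshold, data with any tail index, or with bounded support, can yield any learned index in the interval, up to an arbitrarily small error. As the cap is removed, with networks of unlimited size, the learned index tends to the lower end of the interval for every fixed sample of at least two distinct points, provided that this end is below $1/2$.

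## 1 Introduction

Generative models are used to simulate floods, financial losses and other events larger than any on record. For heavy-tailed data, extreme value theory (EVT) reduces the decay of the probability of such events to one number, the tail index. A generator with the wrong index misjudges these probabilities by a factor that grows polynomially with the level.

Lafon et al. (2023) generate a multivariate extreme as the product of a radius and an angle. The radius comes from a VAE with an inverse-gamma prior, a gamma decoder and an inverse-gamma encoder. They show that, under conditions on the decoder, the generated radius inherits the tail index $\alpha$ of the prior. They then propose to learn $\alpha$ together with the networks, by maximizing the ELBO on the whole sample, and they support this proposal with experiments. A proof of consistency would yield a tail index estimator that needs no threshold.

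There is an obstacle to such a proof. A flexible decoder can undo a change of $\alpha$ over the range of the data and meet its tail conditions only beyond that range. The likelihood then says nothing about $\alpha$, so any information has to come from the gap between the likelihood and the ELBO. We measure this information and give conditions under which it recovers the tail index.

**Related works:** The tails that a generator can represent have been studied by Jaini et al. (2020), Huster et al. (2021) and Tam and Dunson (2025); Engelke et al. (2026) give a recent survey. Other heavy-tailed generators include the Student VAE of Kim et al. (2024) and the method of Lhaut et al. (2025), which fits the marginal tails by classical EVT. We know of no earlier consistency theorem, rate or counterexample for a tail index learned through the ELBO of a VAE. The statistical benchmark is the minimax lower bound of Hall and Welsh (1984).

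The closest work on the ELBO is that of Shekhovtsov et al. (2022). Using a theorem of Arnold and Strauss (1991), they show that exponential-family VAEs with a tight ELBO form a finite-dimensional family. They also prove an approximate version on finite spaces, for posteriors bounded below. Our lower bound builds on the same algebraic fact. It holds on a continuous latent space, needs no lower bound on the posterior, and controls a parameter of the prior. That the variational gap can select among models of equal likelihood was shown in another setting by Reizinger et al. (2022), while Yacoby et al. (2020) give examples in which it harms the fit. Finally, Mattei and Frellsen (2018) showed that the likelihood of a Gaussian VAE is unbounded without a variance floor, of which our cap is the gamma analogue. We determine how the diverging ELBO depends on $\alpha$.

**Main contributions:** In all the results below, $\alpha$ ranges over a compact interval.

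- For measurable encoders and decoders with capped shape, we prove a sharp quadratic lower bound on the ELBO lost by using a wrong tail index on generalized Pareto data (Proposition 3).
- We deduce that training on threshold excesses is consistent for regularly varying densities with index in the interval. Under the Hall–Welsh condition it is minimax up to logarithms (Corollary 6). No restriction on network size is needed.
- We show that training on the whole sample can return any value in the interval, whatever the true tail (Proposition 7).
- We compute the two leading terms of the optimal ELBO on a fixed sample as the cap is removed (Proposition 8). They do not depend on the values of the data, and they favor the smallest available $\alpha$ once it is below $1/2$.

**Organization of the paper:** Section 2 describes the model. Section 3 contains the lower bound, Section 4 its statistical consequences, and Section 5 the counterexamples. Section 6 concludes. Appendix A collects standard facts, and Appendix B gives the proofs in the order of the statements.

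## 2 Background

This section fixes the class of VAEs and the reference distributions. The training loss of Lafon et al. (2023) is the sum of a radial term and an angular term, and only the first involves $\alpha$. It is therefore enough to study the radius.

### 2.1 VAE Framework for the Radius

Fix a compact interval $A\subset(0,\infty)$ and a cap $K\ge1$. We write $\mathcal V_K$ for the set of VAEs with prior, decoder and encoder

$$
Z\sim \mathrm{Inv}\Gamma(\alpha,1),\qquad R\mid Z=z\sim\Gamma\big(\kappa(z),\beta(z)\big),\qquad q(\cdot\mid r)=\mathrm{Inv}\Gamma\big(a(r),b(r)\big).
$$

Here $\alpha\in A$, the functions $\kappa,\beta,a,b$ are positive and measurable, $\beta$ is a rate, and the shape satisfies $\kappa\le K$. The cap says that the coefficient of variation of the decoder is at least $K^{-1/2}$.

A *network VAE* is a member of $\mathcal V_K$ such that $a$, $b$, $z\kappa(z)$ and $z^2\beta(z)$ are ReLU networks of any size, the last two being proportional to $z$ near $0$ and near $\infty$. This follows the parameterization of Lafon et al. (2023). In one variable, ReLU networks are exactly the continuous piecewise linear functions with finitely many pieces.

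We measure the radius on the scale $x=\log r$. This adds $\log r$ to both the log-likelihood and the ELBO, and changes no maximizer. Let $p(x)$ be the density of the generated $\log R$. The ELBO (Kingma and Welling, 2014) is

$$
\mathcal L(x)=\log p(x)-g(x),\qquad g(x)=D_{KL}\big(q(\cdot\mid x)\,\|\,p(\cdot\mid x)\big)\ge0, \tag{1}
$$

where $p(\cdot\mid x)$ is the true posterior. We call $g$ the *variational gap*.

### 2.2 Univariate Extremes

A positive random variable $R$ has tail index $\gamma$ if $P(R>ty)/P(R>t)\to y^{-\gamma}$ as $t\to\infty$, for every $y>0$. Given $R>u$, the rescaled excess $(R-u)/u$ then converges, as $u\to\infty$, to the generalized Pareto (GP) distribution with survival function $(1+y)^{-\gamma}$. The logarithm of this GP variable has density

$$
f_\gamma(x)=\gamma e^x(1+e^x)^{-1-\gamma}.
$$

By Breiman's lemma, as in Lafon et al. (2023), a network VAE generates a radius with tail index $\alpha$.

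**Example 1 (Linear VAEs).** Take $\kappa\equiv k$ and $\beta(z)=\omega/z$. The true posterior is $\mathrm{Inv}\Gamma(\alpha+k,1+\omega r)$. With this encoder, $g\equiv0$ and $p$ equals

$$
f_{k,\alpha,\omega}(x)=\frac{\Gamma(k+\alpha)}{\Gamma(k)\Gamma(\alpha)}\,\frac{(\omega e^x)^k}{(1+\omega e^x)^{k+\alpha}}.
$$

In particular $f_{1,\gamma,1}=f_\gamma$. The linear VAEs with $k=1$ are thus the GP models.

## 3 Tail Information in the Training Objective

We first observe that the likelihood does not identify $\alpha$. We then show that the ELBO does.

### 3.1 The Likelihood

**Proposition 2.** *For any $x_1,\dots,x_N$, the supremum of $\sum_i\log p(x_i)$ over the network VAEs in $\mathcal V_K$ with prior shape $\alpha$ does not depend on $\alpha$.*

Hence an encoder rich enough to make the ELBO always tight would remove all information about the tail index.

### 3.2 A Lower Bound for the ELBO

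Let $I_j=[2j,2j+1]$. The next result shows that a wrong value of $\alpha$ can be detected at four points, either in the fit or in the gap.

**Proposition 3.** *There is $c=c(A,K)>0$ such that, for every $\gamma\in A$, every VAE in $\mathcal V_K$ and all $x_j\in I_j$,*

$$
\sum_{j=1}^4\Big[g(x_j)+\big(p(x_j)-f_\gamma(x_j)\big)^2\Big]\ \ge\ c\,(\alpha-\gamma)^2. \tag{2}
$$

*Moreover, if $X$ has density $f_\gamma$, then for every $\alpha\in A$,*

$$
c\,(\alpha-\gamma)^2\ \le\ \inf E\big[\log f_\gamma(X)-\mathcal L(X)\big]\ \le\ \frac\alpha\gamma-1-\log\frac\alpha\gamma, \tag{3}
$$

*where the infimum is over the VAEs in $\mathcal V_K$ with prior shape $\alpha$.*

The right-hand side of (3) is of order $(\alpha-\gamma)^2$, so the exponent is sharp. The pointwise form (2) is what allows us to treat finite samples. A flexible encoder may be accurate only at the training points, and (2) asks nothing of it elsewhere.

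## 4 Learning the Tail Index from a Sample

This section turns the lower bound into a guarantee for training. We need much less than global optimality.

**Definition 4.** A VAE in $\mathcal V_K$ is *trained* on $x_1,\dots,x_N$ if

$$
\sum_{i=1}^N\mathcal L(x_i)\ \ge\ \sup_{\alpha'\in A,\ \omega>0}\ \sum_{i=1}^N\log f_{1,\alpha',\omega}(x_i)-1 .
$$

Its prior shape is denoted by $\hat\alpha$.

Any VAE that maximizes the ELBO to within $1$, over any subclass of $\mathcal V_K$ containing the GP models, is trained. So is any VAE in $\mathcal V_K$ obtained from the best GP fit by steps that increase the ELBO.

**Proposition 5.** *Let $R_1,\dots,R_N$, with $N\ge2$, be independent copies of $R>0$. Suppose that, for some $s>0$, the variable $X=\log(R/s)$ has a density $f$ and satisfies $P(|X|>t)\le Be^{-t/B}$ for all $t\ge0$. For $\gamma\in A$, put*

$$
\ell=\log\frac{f(X)}{f_\gamma(X)},\qquad \eta^2=E[\ell]+E[\ell^2].
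$$

*There is $C=C(A,K,B)$ such that, with probability at least $1-C/\log^3N$, every VAE trained on $\log R_1,\dots,\log R_N$ satisfies*

$$
|\hat\alpha-\gamma|\le C\Big(\eta+\sqrt{\log^3N/N}\Big).
$$

In this statement $\gamma$ is the index of a nearby GP distribution, which need not be the tail index of $R$. For excesses over a high threshold, the two can be taken equal.

**Corollary 6.** *Let $R$ have a density $f_R$ that is regularly varying at infinity with exponent $-1-\gamma$, where $\gamma\in A$. From $n$ independent observations, let $U$ be the $(N+1)$-th largest. Train a VAE in $\mathcal V_K$ with the $N$ positive excesses $R_i-U$ as radii. Suppose that $K$ is fixed, $N\to\infty$ and $N/n\to0$.*

*(i) Then $\hat\alpha\to\gamma$ in probability.*

*(ii) Suppose also that, for some positive $\tau,D,D',r_0$,*

$$
\Big|\frac{f_R(r)}{D\gamma r^{-1-\gamma}}-1\Big|\le D'r^{-\gamma\tau}\qquad(r\ge r_0). \tag{4}
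$$

*If $N\asymp n^{2\tau/(2\tau+1)}(\log n)^{3/(2\tau+1)}$, then*

$$
\hat\alpha-\gamma=O_P\Big(\big(\log^3n/n\big)^{\tau/(2\tau+1)}\Big).
$$

*For fixed $\tau,D',r_0$, this is uniform over $\gamma\in A$ and over $D$ in compact subsets of $(0,\infty)$.*

Hall and Welsh (1984) proved that no estimator has error $o_P(n^{-\tau/(2\tau+1)})$ uniformly over such a class, with $(\gamma,D)$ ranging over a neighborhood of a fixed point. Only the logarithmic factor in (ii) can therefore be improved. The corollary does not claim that $\hat\alpha$ is more accurate than classical estimators. It shows that the ELBO comes close to them even when the likelihood is flat in $\alpha$.

## 5 Two Counterexamples

Corollary 6 changes the procedure of Lafon et al. (2023) by adding a threshold and a cap. We now remove each in turn.

### 5.1 Training without a Threshold

**Proposition 7.** *Fix $K\ge1$, $\alpha_0\in A$, $\gamma>0$ and $\varepsilon>0$. There is a distribution with tail index $\gamma$, whose excesses over all high thresholds are exactly GP, such that VAEs trained on the whole of an i.i.d. sample of size $N$ satisfy*

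$$
P\big(|\hat\alpha-\alpha_0|\le\varepsilon\big)\to1\qquad(N\to\infty).
$$

*There is also a distribution with bounded support for which this limit holds.*

A parametric fit to the whole sample is expected to be biased by the bulk of the data. The proposition shows that no amount of network capacity removes this bias.

### 5.2 Training without a Cap

When the cap is lifted, the decoder memorizes the sample and the ELBO diverges. Its dependence on $\alpha$ appears in the second term of the expansion.

**Proposition 8.** *Fix distinct $x_1,\dots,x_N$, with $N\ge2$. As $K\to\infty$, uniformly in $\alpha\in A$,*

$$
\sup\sum_{i=1}^N\mathcal L(x_i)=\frac N2\log K-\Big(\frac{N-1}2+\min\Big(\alpha,\frac12\Big)\Big)\log\log K+O(\log\log\log K). \tag{5}
$$

*The supremum is over the VAEs with prior shape $\alpha$ in any one of three classes: $\mathcal V_K$, its network VAEs, or its network VAEs with constant decoder shape. The implied constant depends on $A$ and on the sample.*

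*Consequently, if $\min A<1/2$, any VAE that maximizes the ELBO to within $1$ over one of these classes has $\hat\alpha\to\min A$.*

The mechanism is as follows. To memorize the sample, the encoders must occupy nearly disjoint parts of the latent space. An encoder can achieve this by becoming narrow, at a cost of about $\frac12\log\log K$. One of them can instead move far into the tail of the prior, at a cost of about $\alpha\log\log K$. The second option rewards a heavy prior tail, whatever the data.

The result applies in particular to threshold excesses and to exact GP samples. It concerns global optimization, and the drift in $\alpha$ is very slow. It therefore does not contradict the experiments of Lafon et al. (2023), which use small networks and a finite training time.

## 6 Conclusion

In the radius VAE with flexible networks, the tail index is identified by the variational gap and not by the likelihood. With a threshold and a fixed cap on the decoder shape, this suffices for consistency and for a nearly minimax rate. Removing either ingredient can make the learned index unrelated to the tail of the data.

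The constant in Proposition 3 comes from a compactness argument and is not explicit. Its dependence on $K$ remains open, as does the fastest growth of $K$ with the sample size that preserves consistency.

## Appendix A. Additional Notions

### A.1 Logarithmic Coordinates

Put

$$
\rho(t)=e^t-1-t,\qquad C_a=\frac{a^ae^{-a}}{\Gamma(a)},\qquad \lambda_a(t)=C_ae^{-a\rho(t)} .
$$

Then $\lambda_a$ is the density of $T=\log(G/a)$ for $G\sim\Gamma(a,1)$. The constant $C_a$ increases with $a$, and $C_a\asymp\min(a,\sqrt a)$. With $\psi$ the digamma function, standard gamma estimates and Chernoff's bound give

$$
Ee^T=1,\qquad E\rho(T)=\log a-\psi(a)\in\Big[\frac1{2a},\frac1a\Big],\qquad P(|T|\ge t)\le2e^{-a\rho(-t)}. \tag{6}
$$

We use the latent coordinate $v=-\log z$ and regard $\kappa,\beta$ as functions of $v$. The three densities become:

- the prior $\pi_\alpha(v)=\lambda_\alpha(v-\log\alpha)=e^{\alpha v-e^v}/\Gamma(\alpha)$;
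- the decoder $\lambda_{\kappa(v)}(x-h(v))$, where $h=\log(\kappa/\beta)$;
- the encoder $\lambda_a(v-m)$, where $m=\log(a/b)$.

The joint density satisfies $p(x,v)\le C_K\pi_\alpha(v)$, so $p(x)\le C_K$. With $\Psi(\kappa,\beta)=\kappa\log\beta-\log\Gamma(\kappa)$,

$$
\log p(x,v)=\chi(v)+\kappa(v)x-\beta(v)e^x,\qquad \chi=\log\pi_\alpha+\Psi(\kappa,\beta). \tag{7}
$$

### A.2 Exponential Polynomials

Let $\mathcal S=\operatorname{span}\{1,v,e^v\}$. It contains $\log\pi_\alpha$ and the logarithm of every encoder density. Let

$$
\mathcal S'=\operatorname{span}\{1,v,v^2,e^v,ve^v,e^{-v},ve^{-v}\}.
$$

By repeated use of Rolle's theorem, a nonzero element of $\mathcal S'$ has at most six real zeros. By compactness of $I_1\times\dots\times I_7$, we obtain the following interpolation property.

**(P)** There is an absolute constant $C$ such that, for all $F\in\mathcal S'$ and all $v_i\in I_i$ with $1\le i\le7$, each coefficient of $F$ has absolute value at most $C\max_i|F(v_i)|$.

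## Appendix B. Proofs

The positive constants $c$ and $C$ may change from line to line.

### B.1 Proof of Proposition 2

Take a network VAE with prior shape $\alpha$, and let $\alpha'\in A$. Let $T$ be the increasing homeomorphism of $(0,\infty)$ that maps $\mathrm{Inv}\Gamma(\alpha',1)$ to $\mathrm{Inv}\Gamma(\alpha,1)$. The prior shape $\alpha'$ and the continuous decoder $(\kappa\circ T,\beta\circ T)$ generate the same density $p$.

Interpolate $z\kappa(T(z))$ and $z^2\beta(T(z))$ linearly on increasingly fine grids of $[1/n,n]$, and extend them proportionally to $z$. This gives network decoders with shape at most $K$ that converge pointwise to $(\kappa\circ T,\beta\circ T)$. Decoder densities are bounded by $C_K$, so the generated densities converge to $p$ at each $x_i$. The supremum for $\alpha'$ is therefore at least that for $\alpha$. Exchanging $\alpha$ and $\alpha'$ gives equality. ∎

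### B.2 Proof of Proposition 3

Suppose that (2) fails for every $c$. Then there are VAEs indexed by $n$, indices $\gamma_n\in A$ and points $x_{n,j}\in I_j$ for which the left-hand side of (2), denoted by $\delta_n^2$, satisfies

$$
\delta_n/|\alpha_n-\gamma_n|\to0. \tag{8}
$$

In particular $\delta_n\to0$. We pass to subsequences freely, so we may assume that $\alpha_n\to\alpha$, $\gamma_n\to\gamma$ and $x_{n,j}\to x_j$. Then $p_n(x_{n,j})\to f_\gamma(x_j)>0$.

Let $q_{n,j}$ be the encoder density at $x_{n,j}$, and put $w_{n,j}=p_n(x_{n,j})\,q_{n,j}$. Then $\log w_{n,j}\in\mathcal S$, and Pinsker's inequality gives

$$
\int|p_n(x_{n,j},v)-w_{n,j}(v)|\,dv\le C\delta_n. \tag{9}
$$

**Step 1: The four encoders converge.** By (9) and the bound $p_n(x,v)\le C_K\pi_{\alpha_n}(v)$, every Borel set $E$ satisfies

$$
q_{n,j}(E)\le C\pi_{\alpha_n}(E)+C\delta_n .
$$

The priors have uniformly bounded densities. Thus the shape of $q_{n,j}$ cannot tend to infinity, since by (6) its mass would concentrate on intervals of vanishing length.

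The priors are also tight, so $q_{n,j}$ eventually gives mass at least $1/2$ to a fixed compact set. This prevents its shape from tending to $0$, because $\sup\lambda_a=C_a\to0$ as $a\to0$. It then also bounds its location $m$. We may therefore assume that the coefficients of $\log w_{n,j}$ converge. The limit $w_j$ has integral $f_\gamma(x_j)$.

**Step 2: The limit is the GP model.** By strict convexity of $e^x$, the $3\times3$ matrices with rows $(1,x_{n,j},-e^{x_{n,j}})$, $j\le3$, converge to an invertible matrix. Define $\tilde\chi_n,\tilde\kappa_n,\tilde\beta_n\in\mathcal S$ by

$$
\tilde\chi_n+\tilde\kappa_nx_{n,j}-\tilde\beta_ne^{x_{n,j}}=\log w_{n,j},\qquad j=1,2,3 .
$$

They converge to some $\chi,\kappa,\beta\in\mathcal S$. Put $e_n(v)=\max_{j\le4}|\log p_n(x_{n,j},v)-\log w_{n,j}(v)|$. By (7), for every $v$,

$$
|\chi_n-\tilde\chi_n|+|\kappa_n-\tilde\kappa_n|+|\beta_n-\tilde\beta_n|\le Ce_n. \tag{10}
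$$

By (9), $e_n\to0$ almost everywhere along a subsequence. So $(\chi_n,\kappa_n,\beta_n)\to(\chi,\kappa,\beta)$ almost everywhere.

It follows that $0\le\kappa\le K$. A bounded element of $\mathcal S$ is constant, so $\kappa\equiv k$. If $k=0$, then $\Psi(\kappa_n,\beta_n)\to-\infty$ almost everywhere, which contradicts the convergence of $\chi_n$. Hence $k>0$. The second identity in (7) now shows that $\beta>0$ almost everywhere and that

$$
k\log\beta=\chi-\log\pi_\alpha+\log\Gamma(k).
$$

By continuity, $\beta(v)=\exp(d_0+d_1v+d_2e^v)$ for all $v$. As $v\to+\infty$, a nonzero element of $\mathcal S$ is asymptotic to a nonzero multiple of $1$, $v$ or $e^v$. This forces $d_2=0$ and $d_1\in\{0,1\}$. Thus $\beta\equiv\omega$ or $\beta=\omega e^v$, with $\omega>0$.

For all four values of $j$, we have $\log w_j=\chi+kx_j-\beta e^{x_j}$. Integrating $w_j$ gives $f_\gamma(x_j)=\tilde f(x_j)$. Here $\tilde f(x)\propto e^{kx-\omega e^x}$ in the first case, and $\tilde f=f_{k,\alpha,\omega}$ in the second. With $r=e^x$, the derivative of $\log(\tilde f/f_\gamma)$ in $x$ is, respectively,

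$$
k-1-\omega r+\frac{(1+\gamma)r}{1+r}\qquad\text{or}\qquad k-1-\frac{(k+\alpha)\omega r}{1+\omega r}+\frac{(1+\gamma)r}{1+r}.
$$

It has three zeros by Rolle's theorem. As a rational function of $r$, it has a numerator of degree at most two, so it vanishes identically. This excludes the first case. In the second case, $r\to0$ gives $k=1$, then $r\to\infty$ gives $\alpha=\gamma$, and finally $\omega=1$.

**Step 3: The VAEs are within $O(\delta_n)$ of linear VAEs.** The functions $w_{n,j}$ are bounded below on $[2,15]$, uniformly in $n$. By (9), we can therefore choose $v_{n,i}\in I_i$, for $1\le i\le7$, with $e_n(v_{n,i})\le C\delta_n$. Write

$$
\tilde\kappa_n=k_n+s_1v+s_2e^v,\qquad \tilde\beta_n=\omega_ne^v+s_3+s_4v .
$$

The vector $\mathbf s=(s_1,\dots,s_4)$ depends on $n$. By Step 2, $k_n\to1$, $\omega_n\to1$ and $\mathbf s\to0$.

By (7) and (10), at the seven points $v_{n,i}$,

$$
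\log\pi_{\alpha_n}+\Psi(\tilde\kappa_n,\tilde\beta_n)-\tilde\chi_n=O(\delta_n).
$$

Taylor's formula gives, uniformly on $[2,15]$,

$$
\begin{aligned}
\Psi(\tilde\kappa_n,\tilde\beta_n)={}&\Psi(k_n,\omega_ne^v)+\big(v+\log\omega_n-\psi(k_n)\big)(s_1v+s_2e^v)\\
&+\frac{k_n}{\omega_n}e^{-v}(s_3+s_4v)+O(|\mathbf s|^2).
\end{aligned}
$$

The function $\Psi(k_n,\omega_ne^v)$ belongs to $\mathcal S$. Hence, for some $F_n\in\mathcal S$,

$$
F_n+s_1v^2+s_2ve^v+\frac{k_n}{\omega_n}\big(s_3e^{-v}+s_4ve^{-v}\big)=O(\delta_n+|\mathbf s|^2)
$$

at the seven points. Property (P) gives $|\mathbf s|\le C(\delta_n+|\mathbf s|^2)$. Since $\mathbf s\to0$, we obtain $|\mathbf s|=O(\delta_n)$.

By (10), we now have $\kappa_n=k_n+O(\delta_n)$ and $\beta_n=\omega_ne^v+O(\delta_n)$ at the seven points. Let $p_n^{\rm lin}$ be the joint density of the linear VAE with parameters $(k_n,\alpha_n,\omega_n)$. For each $j\le4$, the function

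$$
\log w_{n,j}-\log p_n^{\rm lin}(x_{n,j},\cdot)
$$

belongs to $\mathcal S$ and is $O(\delta_n)$ at these points. By (P), its coefficients are $O(\delta_n)$. The integral $\int e^{d_0+d_1v-d_2e^v}dv=e^{d_0}\Gamma(d_1)d_2^{-d_1}$ is a smooth function of the coefficients on $\{d_1,d_2>0\}$, and both sets of coefficients converge in this region. Therefore

$$
\log f_{k_n,\alpha_n,\omega_n}(x_{n,j})=\log p_n(x_{n,j})+O(\delta_n)=\log f_{1,\gamma_n,1}(x_{n,j})+O(\delta_n). \tag{11}
$$

**Step 4: Contradiction.** The vector $\theta_n=(k_n-1,\alpha_n-\gamma_n,\omega_n-1)$ tends to $0$, and $\delta_n/|\theta_n|\to0$ by (8). We may assume that $\theta_n/|\theta_n|$ tends to a unit vector $(\dot k,\dot\alpha,\dot\omega)$. Divide the difference of the two ends of (11) by $|\theta_n|$ and pass to the limit. We find that

$$
x\mapsto\dot kx-(\dot k+\dot\alpha)\log(1+e^x)-(1+\gamma)\dot\omega\,\frac{e^x}{1+e^x}
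$$

takes the same value at $x_1,\dots,x_4$. With $y=e^x/(1+e^x)$, its derivative is

$$
\dot k-(\dot k+\dot\alpha)y-(1+\gamma)\dot\omega\,y(1-y).
$$

This polynomial in $y$ has degree at most two and three distinct zeros. So $\dot\omega=\dot k=\dot\alpha=0$, a contradiction. This proves (2).

**Step 5: The integrated bound.** By (1), the expectation in (3) equals $D_{KL}(f_\gamma\|p)+\int f_\gamma g$. Both densities are uniformly bounded, so

$$
D_{KL}(f_\gamma\|p)\ge\int\big(\sqrt p-\sqrt{f_\gamma}\big)^2\ge c\int(p-f_\gamma)^2 .
$$

Also $f_\gamma\ge c$ on $[2,9]$. Integrating (2) over $I_1\times\dots\times I_4$ gives the lower bound in (3), after decreasing $c$. For the upper bound, the linear VAE with parameters $(1,\alpha,1)$ has $g\equiv0$ and $D_{KL}(f_\gamma\|f_\alpha)=\alpha/\gamma-1-\log(\alpha/\gamma)$. ∎

### B.3 Proof of Proposition 5

Steps 1 and 2 follow the classical entropy method for likelihood ratios (Wong and Shen, 1995; van de Geer, 2000). Translation of $x$ preserves $\mathcal V_K$, the prior shape and Definition 4, so we may take $s=1$. Since $A$ is bounded, we may also assume that $\eta$ is small and $N$ is large.

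**Step 1: A finite family of upper bounds.** For $|y|<\pi/2$,

$$
|\lambda_\kappa(t+iy)|=(\cos y)^{-\kappa}\lambda_\kappa(t+\log\cos y)\le C_K(\cos y)^{-K}.
$$

Thus every generated density $p$ is analytic in this strip, and is bounded by a constant $C$ on every unit disc with real center. By Cauchy's estimates, its Taylor coefficients at real points are bounded by $C$.

Put $M=2B\log N$ and cover $[-M,M]$ by $O(\log N)$ intervals of length $1$. On each interval, truncate the Taylor series at the midpoint to degree $\lceil2\log_2N\rceil$, and round the coefficients to multiples of $N^{-2}$. The error is at most $CN^{-2}$, and at most $\exp(C\log^3N)$ piecewise polynomials arise.

Add the error bound to each of them, and set it to $0$ outside $[-M,M]$. This gives a family of at most $\exp(C\log^3N)$ functions $\bar p\ge0$ with $\int\bar p\le1+C/N$. Every $p$ lies below one of them on $[-M,M]$.

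**Step 2: A uniform likelihood bound.** For each $\bar p$,

$$
E\prod_{i=1}^N\frac{1+\bar p(X_i)/f(X_i)}2\le(1+C/N)^N\le e^C .
$$

All the $X_i$ lie in $[-M,M]$ except with probability at most $B/N$. Put $W_i=p(X_i)/f(X_i)$. By Markov's inequality and a union bound, with probability at least $1-C/N$, all VAEs in $\mathcal V_K$ satisfy

$$
\sum_i\log\frac{1+W_i}2\le C\log^3N. \tag{12}
$$

**Step 3: The bias.** Let $\ell_i=\log(f/f_\gamma)(X_i)$. Since $E\ell\ge0$, the variable $\ell_i+\min(\ell_i^2,1)$ has mean at most $\eta^2$ and second moment at most $4\eta^2$. By Chebyshev's inequality,

$$
\sum_i\big[\ell_i+\min(\ell_i^2,1)\big]\le2N\eta^2+\log^3N, \tag{13}
$$

except with probability at most $4N\eta^2/(N\eta^2+\log^3N)^2\le1/\log^3N$.

**Step 4: Four good observations.** By Definition 4, a trained VAE satisfies

$$
\sum_i\big[g(X_i)-\log W_i\big]\le\sum_i\ell_i+1. \tag{14}
$$

Put

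$$
\zeta(w)=2\log\frac{1+w}2-\log w=2\log\cosh\Big(\frac{\log w}2\Big)\ge c\min(\log^2w,1).
$$

Combining (12), (13) and (14) gives

$$
\sum_i\big[g(X_i)+\zeta(W_i)+\min(\ell_i^2,1)\big]\le C(N\eta^2+\log^3N).
$$

The densities $p$ and $f_\gamma$ are bounded, and $\log(p/f_\gamma)(X_i)=\log W_i+\ell_i$. Hence $(p-f_\gamma)^2(X_i)\le C[\zeta(W_i)+\min(\ell_i^2,1)]$, and

$$
\sum_i\big[g(X_i)+(p-f_\gamma)^2(X_i)\big]\le C(N\eta^2+\log^3N).
$$

Since $\eta$ is small, Pinsker's inequality gives $P(X\in I_j)\ge c$ for $j\le4$. So each of these intervals contains at least $cN/2$ observations, except with exponentially small probability. In each interval, choose the observation with the smallest summand. Applying (2) to these four points gives $(\hat\alpha-\gamma)^2\le C(\eta^2+\log^3N/N)$. ∎

### B.4 Proof of Corollary 6

Let $\bar F$ be the survival function of $R$. Since $E\bar F(U)=(N+1)/(n+1)$, we have $\bar F(U)=O_P(N/n)$, and $U\to\infty$ in probability. Given $U=u$, the rescaled excesses $(R_i-u)/u$, taken in random order, are i.i.d. with density

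$$
\frac{uf_R(u(1+y))}{\bar F(u)}=\gamma(1+y)^{-1-\gamma}e^{\ell_u(y)},\qquad y>0,
$$

where the equality defines $\ell_u$.

(i) Karamata's theorem gives $uf_R(u)/\bar F(u)\to\gamma$. Together with Potter's bounds (Bingham et al., 1987, Theorems 1.5.11 and 1.5.6), this yields

$$
|\ell_u(y)|\le\epsilon_u\big(1+\log(1+y)\big),\qquad\epsilon_u\to0 .
$$

For large $u$, the density of the rescaled excesses is therefore at most $C(1+y)^{-1-\gamma/2}$. So the tail assumption of Proposition 5 holds with a fixed $B$, and $\eta^2\le C\epsilon_u$. We apply that proposition conditionally on $U$.

(ii) Under (4), $\bar F(u)=Du^{-\gamma}(1+O(u^{-\gamma\tau}))$. Hence $\sup_y|\ell_u(y)|\le C\bar F(u)^\tau$ for large $u$. Since $Ee^{-\ell}=1$, we have $E\ell=E\rho(-\ell)\le C\sup_y\ell_u(y)^2$. Thus $\eta\le C\bar F(u)^\tau$, and Proposition 5 gives

$$
\hat\alpha-\gamma=O_P\Big((N/n)^\tau+\sqrt{\log^3N/N}\Big).
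$$

All constants are uniform over the stated class. The chosen $N$ balances the two terms. ∎

### B.5 Proof of Proposition 7

For $t\ge1$, let $\log(1+R)$ have hazard rate $\alpha_0$ on $[0,t]$ and hazard rate $\gamma$ on $(t,\infty)$. For $r>e^t-1$, the probability $P(R>r)$ is proportional to $(1+r)^{-\gamma}$. So the tail index is $\gamma$, and the high excesses are exactly GP.

We apply Proposition 5 with $s=1$ and reference density $f_{\alpha_0}$. The density of $R$ is bounded uniformly in $t$, and $P(R>r)\le(1+r)^{-\min(\alpha_0,\gamma)}$. Hence $B$ can be chosen independently of $t$.

On the event $\log(1+R)\le t$, we have $\ell=0$. The complementary event has probability $e^{-\alpha_0t}$. Conditionally on it, $\ell=\log(\gamma/\alpha_0)+(\alpha_0-\gamma)Y$, with $Y$ exponential of rate $\gamma$. Therefore $\eta^2\le Ce^{-\alpha_0t}$. Choose $t$ so large that the bias term in Proposition 5 is at most $\varepsilon/2$, and let $N\to\infty$.

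For the bounded example, condition the GP distribution of index $\alpha_0$ on $\log(1+R)\le t$. Then $\ell=-\log(1-e^{-\alpha_0t})$ almost surely, and the same argument applies. ∎

### B.6 Proof of Proposition 8

Put $L=\log K$, which we assume large. Constants may depend on $A$ and on the sample. Let $q_i=\lambda_{a_i}(\cdot-m_i)$ be the encoder at $x_i$, and put

$$
d_i(v)=\log\frac{C_K}{C_{\kappa(v)}}+\kappa(v)\,\rho\big(x_i-h(v)\big).
$$

Both terms of $d_i$ are nonnegative. The usual form of the ELBO gives

$$
\mathcal D:=N\log C_K-\sum_i\mathcal L(x_i)=\sum_i\big[E_{q_i}d_i+D_{KL}(q_i\|\pi_\alpha)\big].
$$

Since $\log C_K=\frac12\log K+O(1)$, it suffices to show that

$$
\inf\mathcal D=\Big(\frac{N-1}2+\min\Big(\alpha,\frac12\Big)\Big)\log L+O(\log\log L). \tag{15}
$$

We prove the upper bound in the smallest of the three classes and the lower bound in the largest.

**Step 1: The cost of an encoder.** For $q=\lambda_a(\cdot-m)$, the identities in (6) give

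$$
D_{KL}(q\|\pi_\alpha)=\alpha\rho(m-\log\alpha)+\log\frac{C_a}{C_\alpha}+(\alpha-a)\big(\log a-\psi(a)\big).
$$

Write $m_-=\max(-m,0)$ and $\log_+=\max(\log,0)$. By (6) and $C_a\asymp\min(a,\sqrt a)$, uniformly in $\alpha\in A$,

$$
D_{KL}(q\|\pi_\alpha)\ge\tfrac12\log_+a+\alpha m_-+c\,(e^m+1/a)-C. \tag{16}
$$

For $a\ge1$ and $m\le N$, we also have

$$
D_{KL}(q\|\pi_\alpha)\le\tfrac12\log a+\alpha m_-+C. \tag{17}
$$

**Step 2: Upper bound in (15).** Cut the line at $\frac32,\frac52,\dots,N-\frac12$ into intervals $V_1,\dots,V_N$. Set $\kappa\equiv K$ and $h=x_i$ on $V_i$. Then $d_i=0$ on $V_i$, and $d_i\le CK$ elsewhere.

Take $(a_i,m_i)=(10L,i)$. Since $\rho(-1/2)>1/10$, (6) gives $q_i(V_i^c)\le2e^{-L}$. If $\alpha<1/2$, replace the first encoder by $(a_1,m_1)=(1,-\log L)$, for which $q_1(V_1^c)=\exp(-Le^{3/2})\le e^{-L}$. In both cases $E_{q_i}d_i\le C$ for every $i$. By (17), $\mathcal D$ is at most the main term of (15) plus $C$.

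It remains to realize this value with networks. The encoder parameters can be interpolated at the $N$ distinct radii. The rate $\beta=Ke^{-h}$ is a positive step function. The interpolation of Section B.1 gives network rates $\beta_n$ that converge to $\beta$ almost everywhere and satisfy, for fixed $K$,

$$
c\min(1,e^v)\le\beta_n(v)\le C\max(1,e^v).
$$

The corresponding functions $d_i$ are bounded by a multiple of $1+|v|+e^v$, which is integrable under $q_i$. Dominated convergence completes this step.

**Step 3: The encoders must separate.** For the lower bound, take any VAE in $\mathcal V_K$. We may assume that $\mathcal D\le N\log L$. By (16),

$$
|m_i|+e^{m_i}+1/a_i\le C\log L,\qquad a_i\le CL^{2N}. \tag{18}
$$

Let $G_j=\{v:d_j(v)\le L/8\}$. On $G_j$ we have $C_\kappa\ge K^{-1/8}C_K$, so $\kappa\ge cK^{3/4}$ and $\rho(x_j-h)\le CLK^{-3/4}$. Thus $h$ is uniformly close to $x_j$ on $G_j$. Since the sample points are distinct, $d_i\ge cK^{3/4}$ on $G_j$ for every $i\ne j$. Markov's inequality now gives

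$$
q_j(G_j^c)\le\frac{C\log L}{L},\qquad q_i(G_j)\le e^{-L/2}\quad(i\ne j).
$$

Let $J_j=[m_j-1,m_j]$. Since $\rho(-t)\le t^2/2$ for $t\ge0$,

$$
q_j(J_j)\ge C_{a_j}\int_0^1e^{-a_jt^2/2}dt\ge c\min(a_j,1)\ge\frac c{\log L}.
$$

Hence $q_j(J_j\cap G_j)\ge c/\log L$. By (18), the density $q_j$ is at most $CL^N$. So $J_j\cap G_j$ has Lebesgue measure at least $L^{-C}$.

For $i\ne j$, it follows that $q_i(v)\le L^Ce^{-L/2}$ at some $v\in J_j$. Since $C_{a_i}\ge c/\log L$, we obtain

$$
a_i\max_{v\in J_j}\rho(v-m_i)\ge L/4\qquad(i\ne j). \tag{19}
$$

**Step 4: Lower bound in (15).** Relabel the points so that $m_1\le\dots\le m_N$.

For $i\ge2$, apply (19) with $j=1$. Here $-C\log L\le v-m_i\le0$, and $\rho(t)\le|t|$ for $t\le0$. Thus $a_i\ge cL/\log L$, and (16) gives

$$
D_{KL}(q_i\|\pi_\alpha)\ge\tfrac12\log L-C\log\log L .
$$

For $i=1$, apply (19) with $j=2$. Here $-1\le v-m_1\le m_2-m_1$, and $\rho(t)\le e^t$ for $t\ge-1$. With (18), this gives $a_1e^{-m_1}\ge cL/\log L$. By (16),

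$$
D_{KL}(q_1\|\pi_\alpha)\ge\min(\alpha,\tfrac12)\big(\log_+a_1+(m_1)_-\big)-C\ge\min(\alpha,\tfrac12)\log L-C\log\log L .
$$

Summing over $i$ proves (15), and hence (5).

Finally, suppose that $\min A<1/2$. Comparing (5) at $\hat\alpha$ and at $\min A$ gives

$$
\min(\hat\alpha,\tfrac12)\le\min A+O(\log\log L/\log L).
$$

Therefore $\hat\alpha\to\min A$. ∎
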